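# The Price of Equal Weights in Stochastic Weight Averaging with General Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic weight averaging (SWA) gives equal weight to the iterates of stochastic gradient descent (SGD), whichever examples were drawn. We ask how much accuracy this costs. We run constant-step SGD for $T$ steps on a least-squares problem with a fixed number $n$ of examples. The averaging weights may depend on the sampled indices, but not on the data or the iterates. With replacement, such weights reduce the distance to the empirical minimizer from $T^{-1/2}$ to $T^{-\Theta(\ln T)}$, and this is optimal. Without replacement, no weights beat $1/T$, so the usual ranking of the two schemes is reversed. If the sampling order is also designed, the smallest weight decides the rate: when all nonzero weights are at least $1/Q$, with $T\le Q\le\exp(T^{\eta})$ for a small constant $\eta$, the optimal error is $T^{-\Theta(\ln Q)}$. Equal weights therefore need $\exp(\Theta(\sqrt{\ln(1/\varepsilon)}))$ steps to reach error $\varepsilon$, while unrestricted weights need only $\mathrm{polylog}(1/\varepsilon)$.

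## 1. Introduction

Averaging the iterates of SGD is a cheap way to reduce the noise caused by sampling. It is asymptotically efficient in stochastic approximation (Polyak & Juditsky, 1992) and is common in deep learning under the name SWA (Izmailov et al., 2018).

Wang et al. (2024) study the stability of SWA under sampling with and without replacement. They attribute its benefit to the averaging coefficient $1/T$, and they leave the comparison of the two schemes aside (their Remark 4.5). Their coefficient is the same for both schemes and for every sequence of sampled indices. Yet the learner knows this sequence. *How much better can an average be if its weights are adapted to the sampling?* The answer, summarized in Table 1, ranges from a logarithmic factor to more than any power of $T$.

Three difficulties arise. ① The weights cannot see the data, so one choice must cancel the errors of non-commuting matrix products for all datasets at once. ② A fair comparison needs the best sampling order for equal weights. This is an integer problem, and rounding real weights destroys the accuracy. ③ The lower bounds must cover every order, including those that are neither random nor balanced.

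We address ① by matching moments of a low-degree expansion of the iterates, and ② by an existence theorem for equal-weight designs. For ③, we show that an accurate average must contain a window in which one example is far more frequent than another, and must give that window a very small weight.

*Table 1.* Worst-case distance to the empirical minimizer with the best constant step. The number of examples $n$, the rank $d$ and the conditioning are fixed. In the last row, the exponent of $T$ lies between $1/(nd+1)$ and $2/(n-1)+o(1)$.

| Sampling | Weights | Error |
|---|---|---|
| With replacement | equal | $\Theta(T^{-1/2})$ (Polyak & Juditsky, 1992; Défossez & Bach, 2015) |
| | best | $T^{-\Theta(\ln T)}$, Theorem 4.1 |
| Without replacement | equal | $\tilde O(1/T)$ (Cha et al., 2023) |
| | best | $\Omega(1/T)$, Theorem 4.2 |
| Best order | equal | $T^{-\Theta(\ln T)}$, Theorem 5.1 |
| | zero or at least $1/Q$ | $T^{-\Theta(\ln Q)}$, Theorem 5.1 |
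| | best | $\exp(-T^{\Theta(1/n)})$, Theorem 5.2 |

### 1.1. Our Contributions

- We show that ordinary with-replacement SGD converges faster than every power of $T$ once its iterates are reweighted by a linear program that sees only the indices. We prove a matching lower bound and rule out such a gain without replacement.
- We determine the best error over all sampling orders as a function of the smallest averaging weight, up to a constant factor in the exponent.
- We obtain stretched-exponential convergence from a fixed order and fixed weights, and show that the exponent must decay like $1/n$.
- We prove that every family of low-degree integer polynomials on $[n]^\ell$ has a small, exact, equal-weight design, with no symmetry assumption.

## 2. Related Work

**SWA algorithm.** Bach & Moulines (2013) and Défossez & Bach (2015) analyze averaged constant-step SGD for least squares. We use the expansion of the iterates from the former, which goes back to Aguech et al. (2000). Trainable weight averaging (Li et al., 2023) fits the weights to the data, which we do not allow. Variance reduction converges linearly by changing the update (Le Roux et al., 2012), whereas we keep the update as it is.

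**SGD without replacement.** Reshuffling improves on independent sampling for the usual outputs (Gürbüzbalaban et al., 2021; Liu, 2026). Its bias can be reduced further by extrapolating between two step sizes (Emmanouilidis et al., 2026). In a different model, deterministic probing signals give improved polynomial rates (Lauand & Meyn, 2022).

**Quadrature and designs.** Reweighting random samples can beat the Monte Carlo rate (Oates et al., 2017). Our Lemma A.2 follows Hayakawa et al. (2023), who combine hypercontractivity with random convex hulls. We also use recombination (Litterer & Lyons, 2012) and the support reduction of Eisenbrand & Shmonin (2006). Bernstein (1937) observed that an accurate quadrature rule needs an extreme node with a small weight. Kuperberg et al. (2017) obtain exact designs by Fourier inversion under a transitive symmetry assumption. We follow their strategy, but replace symmetry by a rounding lemma in the spirit of Kindler & Safra (2002) and of Filmus's inductive proof of their theorem.

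The closest results on sampling orders are those of Rajput et al. (2022) and Cha et al. (2023). For fixed $n$, they show that $1/T$ is the best worst-case distance for permutation-based SGD, up to logarithms. Cha et al. allow arbitrary averages of end-of-epoch iterates. Rajput et al. also obtain exponential convergence in one dimension, using permutations that depend on the data. Our upper bounds use no information about the data beyond its size, rank and conditioning, and hold in every ambient dimension.

## 3. Preliminary

### 3.1. Problem Setup

Let $S=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$, and let
$$g(w;z)=\tfrac12(\langle x,w\rangle-y)^2,\qquad R_S[w]=\frac1n\sum_{i=1}^n g(w;z_i).$$
Write $H_i=x_ix_i^\top$ and $H=\frac1n\sum_iH_i$. Let $w_*$ be the minimizer of $R_S$ nearest to the initial point $w_0$.

**Definition 3.1** (Problem class). The pair $(S,w_0)$ belongs to $\mathcal P(n,d,\kappa)$ if $H$ has rank at most $d$, its nonzero eigenvalues are at least $1/\kappa$, and for all $i$,
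$$\|x_i\|\le1,\qquad |\langle x_i,w_*\rangle-y_i|\le1,\qquad \|w_0-w_*\|\le1 .$$

The ambient dimension is arbitrary, and $d=n$ imposes no rank restriction. Throughout, $n\ge2$, $1\le d\le n$ and $\kappa\ge4$ are fixed. The positive constants $c,C,\eta,\alpha_0$ depend only on them, and $c,C$ may change from line to line. We assume that $T$ is sufficiently large in terms of $n,d,\kappa$.

### 3.2. SGD and SWA Algorithm

The losses are convex and 1-smooth, so we consider constant steps in the non-expansive range $0<\alpha\le2$:
$$w_t=w_{t-1}-\alpha\nabla g(w_{t-1};z_{i_t}),\qquad \bar w=\sum_{t=1}^Tp_tw_t .$$

**Definition 3.2** (Schedule). A schedule consists of an order $(i_1,\dots,i_T)\in[n]^T$ and a probability vector $(p_1,\dots,p_T)$. It may be random, and the weights may depend on the order. It may depend on $\alpha,T,n,d,\kappa$, but not otherwise on the problem.

By *equal weights* we mean the uniform average over a fixed final stretch of the run. A burn-in is necessary. For $x_i=y_i=\frac12$ and $w_0=0$, the first iterate alone contributes error at least $1/(2T)$ to the uniform average of all iterates.

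### 3.3. Error Definition

We measure a schedule by
$$\mathrm{Err}=\sup_{\mathcal P(n,d,\kappa)}\mathbb E\|\bar w-w_*\|.$$

*Remark 3.3.* The worst-case generalization gap over convex Lipschitz losses does not separate sampling schemes in the way suggested by Wang et al. (2024). Take $g(w;z)=-Lzw$ with uniform signs $z$. For every data-independent order, the uniform average of all iterates has expected gap
$$\frac{\alpha L^2}{n}\sum_{t=1}^T\frac{T-t+1}{T}=\frac{\alpha L^2(T+1)}{2n}.$$
For $26\le T\le n$ this exceeds the bound $4\alpha L^2\ln T/n$ stated in their Theorem 4.2. We use none of their bounds.

## 4. Error Bounds under Standard Sampling

### 4.1. Sampling with Replacement

**Theorem 4.1.** *Let the indices be independent and uniform.*

1. *If $T^{-\eta}\le\alpha\le\alpha_0$, there are weights, computable from the indices in time polynomial in $T$, with $\mathrm{Err}\le\alpha^{c\ln T}$. With probability at least $1-e^{-\sqrt T}$, the bound $\|\bar w-w_*\|\le\alpha^{c\ln T}$ holds for all problems simultaneously.*
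2. *For every step and every choice of weights, $\mathrm{Err}\ge(\alpha/4)^{C\ln T}$.*

*Hence the best error over all steps and weights is $T^{-\Theta(\ln T)}$.*

*Proof sketch.* Cut the run into blocks. Up to an error of about $\alpha^{m/4}$, the iterate at the end of a block is a polynomial of degree $m$ in the block's indices, with mean $w_*$. Over all datasets, these polynomials span a space of small dimension. For $m\approx c\ln T$, some convex combination of the observed blocks integrates this space exactly. Conversely, greater accuracy requires a window more unbalanced than $T$ random draws are likely to produce. The full proof is in Appendix C.1. □

### 4.2. Sampling without Replacement

**Theorem 4.2.** *Suppose the order is an initial segment of a concatenation of permutations of $[n]$. For every step and every choice of weights, $\mathrm{Err}\ge c\max\{\alpha,1/T\}$.*

*Proof sketch.* The counts of two examples differ by at most 2 in every window. For small steps, this creates a bias of the same sign at all times on a pair of one-dimensional problems, and no average can cancel it. See Appendix C.2. □

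*Remark 4.3.* Reshuffling removes fluctuations but leaves a bias. Independent sampling leaves larger fluctuations, which surround the minimizer and can be cancelled. The separation does not need vanishing steps. For any $p$, a small step independent of $T$ gives error $O(T^{-p})$ with replacement, while the error without replacement stays bounded away from zero.

## 5. Error Bounds under General Sampling

We now allow every order, so that equal weights are tested under the sampling that suits them best.

### 5.1. Weights Bounded from Below

**Theorem 5.1.** *Let $Q\ge T$.*

1. *If $T^{-\eta}\le\alpha\le\alpha_0$ and $Q\le\exp(T^\eta)$, there is a deterministic schedule whose nonzero weights are at least $1/Q$ and for which $\mathrm{Err}\le\alpha^{c\ln Q}$. For $Q=T$, it can be chosen with equal weights on the last $(\frac12-o(1))T$ iterates.*
2. *For every step, every schedule whose nonzero weights are at least $1/Q$ has $\mathrm{Err}\ge(\alpha/4)^{C\ln Q}$.*

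*Hence, for $T\le Q\le\exp(T^\eta)$, the best error over all steps and such schedules is $T^{-\Theta(\ln Q)}$.*

*Proof sketch.* Moments of degree $m$ can be matched by weights whose common denominator is $e^{O(m)}$ times a polynomial in the block length. Conversely, matching moments of degree $m$ forces a large deviation in some window. The lower moments then force the weight of that window to be exponentially small in $m$. See Appendix C.3. □

### 5.2. Unrestricted Weights

**Theorem 5.2.**

1. *For $\alpha=1$, there is a deterministic schedule, computable with polynomially many arithmetic operations in $T$, such that $\mathrm{Err}\le\exp(-cT^{1/(nd+1)})$.*
2. *Every schedule satisfies $\mathrm{Err}\ge\exp(-C(T/\alpha)^{1/(n-1)}\ln^2T)$. Uniformly over steps, $\mathrm{Err}\ge\exp(-CT^{2/(n-1)}\ln^2T)$.*

*Proof sketch.* Carathéodory's theorem reproduces the mean of a random block of length $\ell$ using $O(\ell^{nd})$ blocks. For the lower bound, we test the schedule against the square of a polynomial that vanishes on the count vectors of all its short windows. See Appendix C.4. □

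*Remark 5.3.* For $d=1$ and $\alpha=1$, the optimal exponent lies between $1/(n+1)$ and $1/(n-1)+o(1)$. By Theorem 5.1, any stretched-exponential rate requires some stretched-exponentially small weights. In particular, polynomial weights $p_t\propto t^k$ cannot beat $T^{-O(\ln T)}$ under any order.

## 6. Conclusion

On least squares, equal weights are nearly optimal without replacement and lose a superpolynomial factor with replacement. Designing the order recovers the rate $T^{-\Theta(\ln T)}$, but going further requires both a designed order and very unequal weights.

**Limitations:** The results concern least squares with constant steps and very many passes over a fixed dataset. The constants depend poorly on $n$ and $d$. We report no experiments and claim no practical speed-up. The order in Theorem 5.1 is shown to exist but is not constructed efficiently. The dependence on $d$ in Theorem 5.2 remains open.

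## References

Aguech, R., Moulines, E., and Priouret, P. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.*, 2000.

Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.

Bernstein, S. N. Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS*, 1937.

Cha, J., Lee, J., and Yun, C. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

Défossez, A. and Bach, F. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

Eisenbrand, F. and Shmonin, G. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 2006.

Emmanouilidis, K., Vlatakis-Gkaragkounis, E.-V., and Vidal, R. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

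Filmus, Y. A simple proof of the Kindler–Safra theorem. Manuscript.

Gürbüzbalaban, M., Ozdaglar, A., and Parrilo, P. Why random reshuffling beats stochastic gradient descent. *Math. Program.*, 2021.

Hayakawa, S., Oberhauser, H., and Lyons, T. Hypercontractivity meets random convex hulls: Analysis of randomized multivariate cubatures. *Proc. R. Soc. A*, 2023.

Izmailov, P., Podoprikhin, D., Garipov, T., Vetrov, D., and Wilson, A. G. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

Kindler, G. and Safra, S. Noise-resistant Boolean functions are juntas. Manuscript, 2002.

Kuperberg, G., Lovett, S., and Peled, R. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.*, 2017.

Lauand, C. K. and Meyn, S. Approaching quartic convergence rates for quasi-stochastic approximation with application to gradient-free optimization. *NeurIPS*, 2022.

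Le Roux, N., Schmidt, M., and Bach, F. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS*, 2012.

Li, T., Huang, Z., Tao, Q., Wu, Y., and Huang, X. Trainable weight averaging: Efficient training by optimizing historical solutions. *ICLR*, 2023.

Litterer, C. and Lyons, T. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 2012.

Liu, Z. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

Oates, C. J., Girolami, M., and Chopin, N. Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B*, 2017.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

Rajput, S., Lee, K., and Papailiopoulos, D. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

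Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Wang, P., Shen, L., Tao, Z., He, S., and Tao, D. Generalization analysis of stochastic weight averaging with general sampling. *ICML*, 2024.

# Supplementary Material

## A. Basic Lemmas for the Upper Bounds

A *word* is an element $\omega\in[n]^\ell$. In this appendix, $\mathbb E$ and $\|\cdot\|_2$ refer to a uniform word. A function has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ letters. It is *integral of degree at most $r$* if these summands can be chosen integer-valued. Its mean then lies in $n^{-r}\mathbb Z$.

We use hypercontractivity (O'Donnell, 2014, Theorem 10.21): every real $f$ of degree at most $r$ satisfies
$$\mathbb Ef^4\le(9n)^r(\mathbb Ef^2)^2.\tag{1}$$

### A.1. Matching Moments Gives an Accurate Average

The iterates stay in $w_*+\mathrm{span}(x_1,\dots,x_n)$. We work in this space with $w_*$ as origin, so that $I/\kappa\preceq H\preceq I$. For $\alpha\le1$,
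$$w_t=(I-\alpha H_{i_t})w_{t-1}+\alpha b_{i_t},\qquad \|b_i\|\le1,\qquad\sum_ib_i=0,\tag{2}$$
where $b_i=-\nabla g(w_*;z_i)$. In particular, $\|w_t\|\le1+t$.

The first $t$ letters of a word act by an affine map $w\mapsto\Pi_t(\omega)w+v_t(\omega)$, with $\|\Pi_t\|\le1$. Independence of the letters and the inequality $\frac1n\sum_i(I-\alpha H_i)^2\preceq I-\alpha H$ give
$$\mathbb Ev_t=0,\qquad\mathbb E\|\Pi_tu\|^2\le(1-\alpha/\kappa)^t\|u\|^2.\tag{3}$$

Suppose we run several words consecutively and place probability weights on their final iterates. Let $\hat{\mathbb E}$ denote the corresponding weighted average over the words. If the total length is at most $T$, then
$$\|\bar w-w_*\|\le(1+T)\,\hat{\mathbb E}\|\Pi_\ell\|+\|\hat{\mathbb E}v_\ell\|.\tag{4}$$

**Lemma A.1.** *Let $\alpha\le\kappa^{-2}$, let $m\ge1$ be an integer, and put $\ell=\lceil\kappa m\ln(1/\alpha)/\alpha\rceil$. There are $K\le C\ell^{nd+1}$ integral functions of degree at most $2m$, bounded by $C^\ell$ and independent of the problem, with the following property. If a distribution on words, with expectation $\hat{\mathbb E}$, gives each function its uniform mean, then for every problem and all $t\le\ell$,*
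$$\|\hat{\mathbb E}v_t\|\le C\ell\alpha^{m/4},\qquad\hat{\mathbb E}\|\Pi_\ell\|\le C\ell\alpha^{m/4}.$$
*The functions can be evaluated in time polynomial in $\ell$.*

*Proof.* Consider (2) along a word, with any $\|w_0\|\le1$ and any vectors $b_i$ satisfying the conditions in (2). Put $w_t^{(0)}=(I-\alpha H)^tw_0$. For $k\ge1$, put $w^{(k)}_0=0$ and
$$w_t^{(k)}=(I-\alpha H)w_{t-1}^{(k)}-\alpha(H_{\omega_t}-H)w_{t-1}^{(k-1)}+\mathbf 1_{\{k=1\}}\alpha b_{\omega_t}.\tag{5}$$
Let $u_t=\sum_{k=0}^mw_t^{(k)}$.

*The functions.* Use orthonormal coordinates, padded with zeros to length $d$, and set $\xi_i=\sqrt{\alpha/n}\,x_i$. Then $\alpha H_i=n\xi_i\xi_i^\top$ and $\alpha H=\sum_i\xi_i\xi_i^\top$. For $t\le\ell$, consider the coordinates of $u_t$, together with $\|u_t\|^2$ and $\|w_t^{(m)}\|^2$. These are polynomials with integer coefficients in the entries of $\xi_i$, $\alpha b_i$ and $w_0$. Their degree is at most $4\ell$ in the $nd$ entries of the $\xi_i$, and at most 2 in the other variables.

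Our functions are the coefficients of these polynomials, regarded as functions of $\omega$. There are at most $C\ell^{nd+1}$ of them. Unrolling (5) writes $w_t^{(k)}$ as a sum of terms that each involve $k$ letters, so the functions are integral of degree at most $2m$. One plus the total absolute value of the coefficients in (5) grows by at most a constant factor per step, which gives the bound $C^\ell$. Recursion (5) also computes the coefficients.

*The estimates.* Under the uniform law, the last two terms of (5) have conditional mean zero. Also $\|H_i-H\|\le1$ and $\sum_{t\ge0}(1-\alpha/\kappa)^{2t}\le\kappa/\alpha$. Induction on $k$ gives
$$\mathbb E\|w_t^{(k)}\|^2\le4(\alpha\kappa)^k\le4\alpha^{k/2}.$$
For $k=m$, the same bound holds under $\hat{\mathbb E}$, because this moment is matched. The remainder $r_t=w_t-u_t$ satisfies $r_0=0$ and
$$r_t=(I-\alpha H_{\omega_t})r_{t-1}-\alpha(H_{\omega_t}-H)w_{t-1}^{(m)}.$$
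Its root mean square is therefore at most $\delta=2\ell\alpha^{m/4}$ under both laws. Since the mean and second moment of $u_t$ are matched,
$$\|\hat{\mathbb E}w_t-\mathbb Ew_t\|\le2\delta,\qquad(\hat{\mathbb E}\|w_t\|^2)^{1/2}\le(\mathbb E\|w_t\|^2)^{1/2}+2\delta.$$
Taking $w_0=0$ and using (3) gives $\|\hat{\mathbb E}v_t\|\le2\delta$. Taking all $b_i=0$ and summing squares over an orthonormal basis of initial points gives
$$(\hat{\mathbb E}\|\Pi_\ell\|_F^2)^{1/2}\le\sqrt d\,(\alpha^{m/2}+2\delta).\qquad\square$$

### A.2. Matching Moments with Random Words

**Lemma A.2.** *Let $f_1,\dots,f_K$ have degree at most $r$, and put $\rho=\frac14(9n)^{-r}$. Draw $D>K+1$ independent uniform words. Except with probability at most $D^{K+1}(1-\rho)^{D-K-1}$, some distribution on these words gives every $f_k$ its uniform mean.*

*Proof.* Let $f\ne0$ have mean zero and degree at most $r$. Hölder's inequality and (1) give $\mathbb E|f|\ge(9n)^{-r/2}\|f\|_2$. Also $\frac12\mathbb E|f|=\mathbb E\max(-f,0)\le\|f\|_2\,\mathbb P(f\le0)^{1/2}$. Hence $\mathbb P(f>0)\le1-\rho$, which is also true for $f=0$.

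Put $\phi=(f_k-\mathbb Ef_k)_{k\le K}$, and suppose that the convex hull of the sampled vectors $\phi(\omega)$ misses the origin. Its point $\xi$ of least norm satisfies $\langle\xi,\phi(\omega)\rangle>0$ for every sampled word. By Carathéodory's theorem, $\xi$ lies in the hull of $K+1$ of these vectors. It is also the point of least norm in that smaller hull, so those $K+1$ words determine it. Condition on them, apply the first paragraph to the remaining words, and take a union bound over the choice of the $K+1$ words. □

### A.3. Matching Moments with Equal Weights

Write $\mathrm{sd}$ for standard deviation. For real $f$, define
$$\Delta(f)=\min_{a\in\mathbb R}\|e^{\mathrm if}-e^{\mathrm ia}\|_2=\big(2-2|\mathbb Ee^{\mathrm if}|\big)^{1/2}.$$

**Lemma A.3.** *If $f$ has degree at most $r$ and $\Delta(f)\le\theta\le(48n)^{-r}$, there is an integral $P$ of degree at most $r$ with $\mathrm{sd}(f-2\pi P)\le2\theta$.*

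*Proof.* We first show that, for $h$ of degree at most $r$,
$$\mathrm{sd}(h)\le(9n)^{-r/2}\quad\Longrightarrow\quad\mathrm{sd}(h)\le2\Delta(h).\tag{6}$$
Let $\sigma=\mathrm{sd}(h)$ and let $h'$ be an independent copy of $h$. By (1), $\mathbb E(h-h')^4\le8(9n)^r\sigma^4\le8\sigma^2$. Thus
$$|\mathbb Ee^{\mathrm ih}|^2=\mathbb E\cos(h-h')\le1-\sigma^2+\sigma^2/3.$$
It follows that $\Delta(h)^2\ge1-|\mathbb Ee^{\mathrm ih}|^2\ge2\sigma^2/3$, which proves (6).

We now use induction on $\ell$, for all $r$ at once. If $\ell=0$ or $r=0$, then $f$ is constant and we take $P=0$. Otherwise, let $f_j$ be the restriction of $f$ to $\omega_\ell=j$, and let $a$ attain the minimum in $\Delta(f)$. The numbers $\|e^{\mathrm if_j}-e^{\mathrm ia}\|_2$ have mean square at most $\theta^2$. All of them are at most $\sqrt n\,\theta$, and for some index $b$ the value is at most $\theta$. By induction, $f_b=2\pi P_0+h_0$, where $P_0$ is integral of degree at most $r$ and $\mathrm{sd}(h_0)\le2\theta$.

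Each difference $f_j-f_b$ has degree at most $r-1$ and satisfies
$$\|e^{\mathrm i(f_j-f_b)}-1\|_2\le\theta':=2\sqrt n\,\theta\le(48n)^{-(r-1)}.$$
By induction, $f_j-f_b=2\pi P_j+a_j+h_j$, where $P_j$ is integral of degree at most $r-1$, $a_j$ is a constant, $\mathbb Eh_j=0$ and $\|h_j\|_2\le2\theta'$. After adding an integer to $P_j$, we may assume $|a_j|\le\pi$. Then $|e^{\mathrm ia_j}-1|\le3\theta'$, so $|a_j|\le5\theta'$ and $\|a_j+h_j\|_2\le7\theta'$.

The function $P=P_0+\sum_{j=1}^n\mathbf 1_{\{\omega_\ell=j\}}P_j$ is integral of degree at most $r$, and
$$\mathrm{sd}(f-2\pi P)\le2\theta+7\theta'\le16\sqrt n\,\theta\le(9n)^{-r/2}.$$
Since $\Delta(f-2\pi P)=\Delta(f)$, implication (6) improves this bound to $2\theta$. □

**Lemma A.4** (Equal-weight designs). *Let $f_1,\dots,f_K$ be integral of degree at most $r$, where $r\ge1$, and suppose $|f_k|\le B$ with $B\ge1$. Put*
$$M=(48n)^rK\lceil\ln 2B\rceil,\qquad D=M^{10}.$$
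*There is a list of $D$ words on which the average of every $f_k$ equals $\mathbb Ef_k$. It can be chosen with at most $(K+1)\log_2(3Bn^\ell)$ distinct words.*

*Proof.* For $\xi\in\mathbb R^K$, put $f_\xi=\sum_k\xi_k(f_k-\mathbb Ef_k)$ and $\psi(\xi)=\mathbb Ee^{\mathrm if_\xi}$. Since $n^r$ divides $D$, each $D\,\mathbb Ef_k$ is an integer. By Fourier inversion, $D$ independent uniform words have the required averages with probability
$$(2\pi)^{-K}\int_{[-\pi,\pi]^K}\mathrm{Re}\,\psi(\xi)^D\,d\xi.\tag{7}$$

Let $\theta=M^{-4}$. If $\Delta(f_\xi)>\theta$, then $|\psi(\xi)|^D\le e^{-D\theta^2/2}=e^{-M^2/2}$.

If $\Delta(f_\xi)\le\theta$, Lemma A.3 gives $f_\xi=2\pi(P-\mathbb EP)+h$, where $h$ has degree at most $r$, mean zero and $\|h\|_2\le2\theta$. As $D\,\mathbb EP$ is an integer, $\psi(\xi)^D=(\mathbb Ee^{\mathrm ih})^D$. The real part of $\mathbb Ee^{\mathrm ih}$ is at least $1-2\theta^2\ge\frac12$. By (1), its imaginary part has absolute value at most
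$$\tfrac16\mathbb E|h|^3\le\tfrac43(9n)^{r/2}\theta^3.$$
Hence $D\,|\arg\mathbb Ee^{\mathrm ih}|\le3(9n)^{r/2}M^{-2}\le1$, and $\mathrm{Re}\,\psi(\xi)^D\ge0$.

Finally, on the cube $\|\xi\|_\infty\le1/(2KBD)$ we have $|f_\xi|\le1/D$, so $\mathrm{Re}\,\psi(\xi)^D\ge\cos1>\frac12$. Thus (7) is at least
$$\tfrac12(2\pi KBD)^{-K}-e^{-M^2/2}.$$
This is positive, because $K\ln(4\pi KBD)\le13KM<M^2/2$.

Choose a valid list with the smallest number $u$ of distinct words. Suppose that $2^u>(2uB+1)^{K+1}$. Then two different subsets of these words have the same size and the same sums of all $f_k$. After removing their intersection, they are disjoint and nonempty. Subtract one from the multiplicities in the first subset and add one to those in the second, repeating until some multiplicity vanishes. This contradicts minimality. So $2^u\le(2uB+1)^{K+1}$, and $u\le n^\ell$ gives the stated bound. □

## B. Basic Lemmas for the Lower Bounds

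Very small steps make little progress. For $x_i=y_i=1$ and $w_0=0$, we have $w_*=1$, and $w_t\le\alpha T$ when $\alpha\le1$. Therefore
$$\alpha<1/(2T)\quad\Longrightarrow\quad\mathrm{Err}\ge\tfrac12.\tag{8}$$

### B.1. A Family of One-Dimensional Problems

Fix one realization of the schedule, and put
$$s=200n,\qquad A=s^3,\qquad\gamma=\alpha/(2A).$$
Note that $\gamma A\le1$. For $\lambda\in[A,2A]^n$, define $a_i=e^{-\gamma\lambda_i}$, $h_i=(1-a_i)/\alpha$ and $\bar h=\frac1n\sum_ih_i$. Since $\gamma\lambda_i\in[\alpha/2,\alpha]$, we have $h_i\in[\frac14,1]$. The problem
$$x_i=\sqrt{h_i},\qquad y_i=\bar h/(2x_i),\qquad w_0=0$$
has $w_*=\frac12$ and belongs to $\mathcal P(n,d,\kappa)$. Its iterates satisfy $w_t=a_{i_t}w_{t-1}+\alpha\bar h/2$.

Let $N(t,k)\in\mathbb Z_{\ge0}^n$ count the occurrences of each example among $i_{t-k+1},\dots,i_t$, and write $|N|=\sum_iN_i$. Define two measures on count vectors:
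$$\nu=\sum_{t=1}^Tp_t\sum_{k=0}^{t-1}\delta_{N(t,k)},\qquad\nu_*=\sum_{k\ge0}\mathrm{Multinomial}\big(k;\tfrac1n,\dots,\tfrac1n\big).$$
Each gives mass at most 1 to every level $|N|=k$. Unrolling the recursion and using $\int\prod_ia_i^{N_i}\,d\nu_*=1/(\alpha\bar h)$, we obtain
$$\bar w-w_*=A\bar h\,\Phi(\lambda),\qquad\Phi(\lambda)=\gamma\int e^{-\gamma\langle\lambda,N\rangle}\,d(\nu-\nu_*).\tag{9}$$
In particular, $|\Phi(\lambda)|\le|\bar w-w_*|$.

Let $\epsilon$ be the mean of $|\bar w-w_*|$ over uniform $\lambda\in[A,2A]^n$. By Fubini's theorem, $\mathrm{Err}\ge\mathbb E\epsilon$, where the expectation is over the schedule. For $b\in\{1,A\}$, put
$$I_b(f)=\gamma\int f(N)e^{-b\gamma|N|}\,d\nu,$$
and define $I_b^*$ in the same way from $\nu_*$.

**Lemma B.1.** *There is a number $\epsilon_1\le C\epsilon^c$ such that every monomial $f$ of degree $r$ satisfies*
$$|I_b(f)-I_b^*(f)|\le\epsilon_1(2r/\gamma)^r,\qquad b\in\{1,A\},$$
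*with the convention $0^0=1$.*

*Proof.* Let $\Omega=\{\zeta\in\mathbb C:\mathrm{Re}\,\zeta>\frac14\}$. On $\Omega^n$, the function $\Phi$ is holomorphic and bounded by $2\gamma/(1-e^{-\gamma/4})\le10$. By Cauchy's estimate it is $C$-Lipschitz on $[A,2A]^n$. Its mean modulus there is at most $\epsilon$, so its maximum modulus there is at most $C\epsilon^{1/(n+1)}$.

We use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). For every compact $Z\subset\Omega$, there is $\theta>0$ such that all holomorphic $F$ on $\Omega$ with $|F|\le1$ satisfy
$$\sup_Z|F|\le\Big(\sup_{[A,2A]}|F|\Big)^\theta.$$
Let $Z$ be the union of the closed discs of radius $\frac12$ around $1$ and $A$. Applying this statement to $\Phi/10$, one coordinate at a time, gives $\epsilon_1:=\sup_{Z^n}|\Phi|\le C\epsilon^c$.

The partial derivative of $\Phi$ at $(b,\dots,b)$ that corresponds to $f$ equals $(-\gamma)^r(I_b(f)-I_b^*(f))$. Cauchy's estimate bounds its modulus by $r!\,2^r\epsilon_1$. □

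### B.2. Accuracy Requires an Unbalanced Window of Small Weight

Put $\tau=\gamma|N|$ and $U=\sqrt\gamma\,(N_1-N_2)$.

**Lemma B.2.** *Let $j\ge1$ be an integer. Suppose that at least one of the following holds:*

*(a) every point in the support of $\nu$ with $\tau\le j$ has $|U|\le3j$;*

*(b) every nonzero weight is at least $4e^{-j}/\gamma$.*

*Then $\epsilon\ge(\alpha/4)^{Cj}$.*

*Proof.* Put $J=s^2j$. Since $\alpha/4\le\frac12$, it suffices by Lemma B.1 to derive a contradiction from $\epsilon_1\le(\gamma/(8s^2))^{2J}$.

The coefficients of $U^{2r}$ have absolute sum at most $4^r$. Hence, for $r\in\{j,J\}$ and $b\in\{1,A\}$,
$$|I_b(U^{2r})-I_b^*(U^{2r})|\le\epsilon_1(8r/\gamma)^{2r}\le j^{2r}.\tag{10}$$

At level $k$ of $\nu_*$, the difference $N_1-N_2$ is a sum of $k$ independent symmetric variables in $\{-1,0,1\}$, each of variance $2/n$. Therefore
$$\binom kr\frac{(2r)!}{n^r}\le\mathbb E(N_1-N_2)^{2r}\le(2r-1)!!\,k^r\le(rk)^r.\tag{11}$$
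The lower bound keeps only the terms in which $r$ variables each appear twice. The upper bound follows by comparison with Gaussian moments.

We have $\tau^re^{-\tau/2}\le r^r$ and $\gamma\sum_{k\ge0}e^{-\gamma k/2}\le3$. Together with (10) and (11), these give
$$I_1(U^{2r})\le4r^{2r},\qquad r\in\{j,J\}.\tag{12}$$
Under (b), a support point with $\tau\le j$ contributes at least $4e^{-2j}U^{2j}$ to $I_1(U^{2j})$, so $|U|\le ej$. Thus (a) holds in both cases.

Split $I_A(U^{2J})$ at $\tau=j$. Since $I_A(1)\le1$, condition (a) and (12) give
$$I_A(U^{2J})\le(3j)^{2J}+4e^{-(A-1)j}J^{2J}\le(3j)^{2J}+4j^{2J}.$$
The last step uses $(A-1)j\ge(s-1)J$ and $s^4\le e^{s-1}$. By (10),
$$I_A^*(U^{2J})\le(9^J+5)j^{2J}\le16^Jj^{2J}.$$

On the other hand, put $q=e^{-\gamma A}$, so that $q\ge1/e$ and $1-q\le\gamma A$. The lower bound in (11) yields
$$I_A^*(U^{2J})\ge\gamma^{J+1}\frac{(2J)!}{n^J}\cdot\frac{q^J}{(1-q)^{J+1}}\ge\frac{(2J)!}{A(enA)^J}\ge\frac{J^{2J}}{(12nA)^J}=\Big(\frac{s}{12n}\Big)^Jj^{2J}.$$
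Here we used $(2J)!\ge(2J/e)^{2J}$ and $A\le2^J$. Since $s/(12n)>16$, this is a contradiction. □

## C. Proofs of the Main Theorems

The upper bounds in Theorems 4.1 and 5.1 share a choice of parameters. Let $T\le Q\le\exp(T^\eta)$ and $T^{-\eta}\le\alpha\le\alpha_0$. Apply Lemma A.1 with $m=\lceil\eta\ln Q\rceil$. For large $T$, we have $m\le2\eta\ln Q$ and $\ell\le T^{3\eta}$. For the resulting functions, the list in Lemma A.4 has size $D\le(48n)^{20m}(CK\ell)^{10}$. We can therefore fix $\eta$ so small that, for all large $T$,
$$K\ell^2\le T^{1/8},\qquad4(9n)^{2m}\le Q^{1/4},\qquad D\le Q^{1/4}.\tag{13}$$
Then fix $\alpha_0=\min\{\kappa^{-2},e^{-24/\eta}\}$. This gives $\alpha^{m/8}\le Q^{-3}$, and hence
$$CT^2\alpha^{m/4}\le\alpha^{m/8}\le\alpha^{(\eta/8)\ln Q}.\tag{14}$$

### C.1. Proof of Theorem 4.1

**Upper bound.** Take $Q=T$, and cut the order into $\lfloor T/\ell\rfloor$ independent uniform words. Apply Lemma A.2 with $r=2m$. By (13), $\rho\ge T^{-1/4}$, and the failure probability is at most
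$$\exp\big((T^{1/8}+1)\ln T-T^{5/8}/2\big)\le e^{-\sqrt T}.$$
Outside this event, there are weights on the words that match all the means in Lemma A.1. They can be found by a linear feasibility problem with rational entries and size polynomial in $T$. The required uniform means are computed by propagating first and second moments through (5).

Place these weights on the final iterates of the words. By (4), Lemma A.1 and (14), the error is at most $\alpha^{c\ln T}$ for all problems. On the failure event, output $w_T$. This adds at most $(1+T)e^{-\sqrt T}$ to the expected error, which is absorbed by decreasing $c$.

**Lower bound.** There are at most $T^2$ nonempty windows. By Hoeffding's inequality, with probability at least $\frac12$, all of them satisfy
$$(N_1-N_2)^2\le2|N|\ln(4T^2).$$
On this event, condition (a) of Lemma B.2 holds with $j=\lceil\ln(4T^2)\rceil$, whatever the weights. Thus $\mathrm{Err}\ge(\alpha/4)^{C\ln T}$.

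For the best error over steps, use $\alpha=T^{-\eta}$ in the upper bound and (8) in the lower bound. □

### C.2. Proof of Theorem 4.2

A window consists of whole permutations and at most two partial ones, so $|N_1-N_2|\le2$ on the support of $\nu$. Take
$$\lambda^\pm=\tfrac{3A}2(1,\dots,1)\pm\tfrac A2(1,-1,0,\dots,0),\qquad q=e^{-3\alpha/4}.$$
By (9),
$$\frac{\Phi(\lambda^+)+\Phi(\lambda^-)}2=\gamma\int q^{|N|}\cosh\frac{\alpha(N_1-N_2)}4\,d(\nu-\nu_*).$$
On the support of $\nu$, the hyperbolic cosine is at most $\cosh(\alpha/2)$. Its mean at level $k$ of $\nu_*$ is at least $1+\alpha^2k/(16n)$. The last display is therefore at most
$$\gamma\left[\frac{\cosh(\alpha/2)-1}{1-q}-\frac{\alpha^2q}{16n(1-q)^2}\right].$$
The bracket tends to $-1/(9n)$ as $\alpha\to0$. So, for $\alpha$ below a constant $\alpha_1$, the mean error on these two problems is at least $\gamma/(10n)$, for every realization of the schedule.

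For $\alpha\ge\alpha_1$, Lemma B.2(a) with $j=1$ gives a constant lower bound. Thus $\mathrm{Err}\ge c\alpha$ for all steps. Together with (8), this also gives $\mathrm{Err}\ge c/T$. □

### C.3. Proof of Theorem 5.1

**Upper bound.** Apply Lemma A.4 to the functions of Lemma A.1. The list has at most $CK\ell$ distinct words. Run each of them once, which takes at most $CK\ell^2\le T$ steps, and fill the rest of the order arbitrarily. Weight the final iterate of each word by its multiplicity divided by $D$. All nonzero weights are at least $1/D\ge1/Q$. The error bound follows from (4), Lemma A.1 and (14).

**Equal weights.** Let $Q=T$. An Euler tour of the complete directed graph on $[D]$, with loops, gives a cyclic sequence of length $D^2$ in which every ordered pair appears consecutively exactly once. Replace each symbol by the corresponding word of the list, and repeat the sequence. By (13), the period is $P=D^2\ell\le T^{5/8}$.

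Every time $t>\ell$ lies at some position $r\in[\ell]$ of a word $\omega'$. Let $\omega$ be the preceding word, and let $u$ be the iterate at which $\omega$ starts. In the coordinates of Appendix A.1,
$$w_t=\Pi_r(\omega')\Pi_\ell(\omega)u+\Pi_r(\omega')v_\ell(\omega)+v_r(\omega').$$
Over any $P$ consecutive such times, each combination of two list entries and one position occurs exactly once. The uniform average of these iterates therefore has norm at most
$$(1+T)\,\hat{\mathbb E}\|\Pi_\ell\|+2\max_{r\le\ell}\|\hat{\mathbb E}v_r\|\le CT^2\alpha^{m/4}.$$
Average the last $P\lfloor T/(2P)\rfloor$ iterates and apply (14).

**Lower bound.** By (8), we may assume $\alpha\ge1/(2T)$. Condition (b) of Lemma B.2 then holds with $j=\lceil\ln(4Q/\gamma)\rceil\le C\ln Q$, which proves the bound. The optimization over steps is as in Appendix C.1. □

### C.4. Proof of Theorem 5.2

**Upper bound.** Let $\alpha=1$ and $t\le\ell$, and pad coordinates to length $d$ as before. The entries of $v_t$ and $\Pi_t\Pi_t^\top$ are polynomials of degree at most $4\ell$ in the entries of the $x_i$, and of degree at most 1 in those of the $b_i$. Let $\phi_t(\omega)$ be their vector of coefficients. It has length at most $K=C\ell^{nd}$, and appending a fixed letter transforms it by an affine map.

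We construct, for each $t$, a distribution on at most $K+1$ words of length $t$ that gives $\phi_t$ its uniform mean. Start with the empty word. Given the distribution for $t$, append an independent uniform letter. By the affine dependence, the mean of $\phi_{t+1}$ is correct. Carathéodory's reduction then returns the support to at most $K+1$ words, using only linear algebra.

Run the words of length $\ell$ consecutively, and put their probabilities on their final iterates. With $\ell=\lfloor cT^{1/(nd+1)}\rfloor$, this takes at most $T$ steps. By (3),
$$\hat{\mathbb E}v_\ell=0,\qquad\hat{\mathbb E}\|\Pi_\ell\|_F^2\le de^{-\ell/\kappa}.$$
By (4), the error is at most $(1+T)\sqrt d\,e^{-\ell/(2\kappa)}$, as required.

**Lower bound.** By (8), we may assume $\alpha\ge1/(2T)$. The second bound then follows from the first. For a constant $C_1$, put
$$q=\Big\lceil\Big(\frac{C_1T\ln T}{\alpha}\Big)^{1/(n-1)}\Big\rceil,\qquad M=\Big(\frac{8nq}{\gamma}\Big)^{2nq},\qquad k_0=\Big\lceil\frac2\gamma\ln(4M^2)\Big\rceil.$$
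For large $T$, we have $\ln M\le Cq\ln T$, with $C$ independent of $C_1$. We can therefore choose $C_1$ so that $T(k_0+1)<q^n$.

The support of $\nu$ has at most $T(k_0+1)$ points with $|N|\le k_0$. Hence some nonzero real polynomial $f$, of degree less than $q$ in each variable, vanishes at all of them. Normalize it so that $\max|f|=1$ on the grid $\{0,\dots,q-1\}^n$.

On $\{0,\dots,q-1\}$, the coefficients of the Lagrange basis polynomial at node $r$ have absolute sum $\binom q{r+1}$. By interpolation in each variable, the coefficients of $f$ have absolute sum at most $2^{nq}$. Lemma B.1 now gives
$$|I_1(f^2)-I_1^*(f^2)|\le4^{nq}(4nq/\gamma)^{2nq}\epsilon_1=M\epsilon_1.$$

A grid point where $|f|=1$ has $\nu_*$-mass at least $n^{-nq}$. Thus
$$I_1^*(f^2)\ge\gamma(en)^{-nq}\ge1/M.$$
At level $k\ge1$, we have $f^2\le4^{nq}k^{2nq}\le Me^{\gamma k/2}$. Since $f$ vanishes on the support of $\nu$ up to level $k_0$,
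$$I_1(f^2)\le M\gamma\sum_{k>k_0}e^{-\gamma k/2}\le2Me^{-\gamma k_0/2}\le\frac1{2M}.$$
It follows that $\epsilon_1\ge1/(2M^2)$. Hence, for every realization of the schedule,
$$\epsilon\ge\exp(-Cq\ln T)\ge\exp\big(-C(T/\alpha)^{1/(n-1)}\ln^2T\big).\qquad\square$$
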